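# Exact Stochastic Sampling from the Probability Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient samplers make two errors, one from discretizing time and one from subsampling the data. For simplex parameters, the stochastic Cox-Ingersoll-Ross algorithm avoids the first error but keeps the second. We introduce the stochastic stick-breaking (SSB) sampler, which has neither. Each iteration reads at most one observation, and there is no stepsize, accept-reject step or thinning bound. We prove that SSB converges to the exact posterior in every model whose latent variables are finitely many draws from Dirichlet vectors or Dirichlet processes. This includes topic models and Dirichlet process mixtures. For finite models we prove that, per pass through the data, SSB converges in $\chi^2$ distance at a rate comparable to the spectral gap of the full-data Gibbs sampler times the smallest prior parameter. The comparison does not degrade with the number of observations or with the number or dimension of the simplices, and it needs no log-concavity. A matching lower bound shows that no exact sampler based on uniform subsampling can avoid the factor involving the prior.

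## 1 Introduction

Stochastic gradient Markov chain Monte Carlo (SGMCMC) samples from a posterior while reading only a few observations per iteration (Welling and Teh, 2011). Its stationary distribution is not the posterior, for two reasons. A continuous process is replaced by a numerical scheme, and a sum over the data is replaced by a noisy estimate.

Both errors are serious on the probability simplex. Mixture, topic and network models have many simplex parameters, usually with Dirichlet priors whose parameters are below one. The posterior is then typically unbounded at the boundary and far from log-concave. Patterson and Teh (2013) proposed a Riemannian Langevin algorithm for these models. Baker, Fearnhead, Fox and Nemeth (2018) showed that its discretization error dominates near the boundary, and removed that error with the stochastic Cox-Ingersoll-Ross (SCIR) algorithm. The subsampling error remains. Even for fully observed data, which is the case they analyze, SCIR has the correct stationary mean but an inflated variance.

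This leaves two questions. Can the second error be removed as cheaply as the first, in the latent variable models for which these samplers are meant? If so, how much speed does exactness cost?

We answer both. Like SCIR, our sampler starts from a process that can be simulated exactly and whose stationary law is the conjugate posterior. In our process the counts enter as *jump rates*, whereas in SCIR they enter as a drift. A sum of jump rates can be simulated exactly by choosing one summand at random, so subsampling causes no error. The main results are as follows.

- SSB converges to the exact posterior from every starting point. This holds for any number of simplices, for Dirichlet processes without truncation, and for tempered likelihoods (Theorem 3.1).
- For finite models, SSB has an explicit, dimension-free convergence rate in terms of the spectral gap of the full-data Gibbs sampler (Theorem 4.1).
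- The dependence of this rate on the sparsity of the prior is optimal up to a universal constant (Theorem 4.3). For estimating mixture weights under bounded likelihood ratios, that dependence disappears (Proposition 4.4).

The paper is theoretical and reports no experiments. All proofs are in the appendices.

## 2 Minibatch MCMC on the Probability Simplex

### 2.1 Latent Dirichlet Models

Let $\mathcal X$ be the disjoint union of alphabets $\mathcal X_1,\dots,\mathcal X_K$, which we call *blocks*. The parameter $\omega=(\omega_1,\dots,\omega_K)$ consists of one probability measure on each block, and we regard it as a measure on $\mathcal X$. Let $\alpha$ be a finite measure on $\mathcal X$ that charges every block, with total mass $|\alpha|$. Under the prior $\mathrm{Dir}(\alpha)$ the $\omega_k$ are independent, and $\omega_k$ is Dirichlet with parameter $\alpha|_{\mathcal X_k}$. A block may be any Polish space, in which case $\omega_k$ is a Dirichlet process.

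Observation $i\in\{1,\dots,N\}$ has a latent string $z_i\in\mathcal X^{m_i}$, and its likelihood is

$$
\ell_i(\omega)=\int c_i(z_i)\,\omega(dz_{i1})\cdots\omega(dz_{im_i}). \tag{2.1}
$$

Here $c_i\ge0$ is bounded and measurable. The formula makes sense for any finite measure in place of $\omega$, and we assume $\ell_i(\alpha)>0$. The set $\Omega=\{\omega:\ell_i(\omega)>0\text{ for all }i\}$ then has prior probability one. The posterior is $\pi(d\omega)\propto\prod_i\ell_i(\omega)\,\mathrm{Dir}(\alpha)(d\omega)$.

Write $m=\max_i m_i$. Mixture weights have $m=1$, latent Dirichlet allocation (LDA) has $m=2$, and the mixed membership blockmodel has $m=3$. For finite $\mathcal X$, every nonzero polynomial with nonnegative coefficients has the form (2.1), since terms of low degree can be multiplied by $\omega(\mathcal X_1)=1$.

To *impute* observation $i$ is to draw $z_i$ from $c_i\,\omega^{\otimes m_i}/\ell_i(\omega)$. Let $n(z_i)=\sum_l\delta_{z_{il}}$ and $n(z)=\sum_i n(z_i)$. Under the joint posterior, the $z_i$ are independent given $\omega$, and

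$$
\omega\mid z\sim\mathrm{Dir}(\alpha+n(z)). \tag{2.2}
$$

The full-data *Gibbs sampler* alternates between imputing all $N$ observations and drawing from (2.2).

### 2.2 Existing Minibatch Samplers

SCIR represents (2.2) by gamma variables. For each shape $a$, it runs a CIR process for time $h$ with a minibatch estimate $\hat a$ in the drift. By Corollary 4.2 of Baker et al. (2018), the stationary variance is $a+\tanh(h/2)\operatorname{Var}(\hat a)$ instead of $a$. For a small minibatch of size $n$, the relative excess is of order $hN/n$. Keeping it below $\varepsilon$ therefore takes of order $N/\varepsilon$ observations per unit time. Control variates reduce this error without removing it (Barile and Nemeth, 2024). Stochastic mirror Langevin methods (Hsieh et al., 2018) are also biased at a fixed stepsize. With decreasing stepsizes, Tong et al. (2026) obtain Wasserstein error $O(T^{-1/2})$ after $T$ iterations, under strong monotonicity and Lipschitz conditions.

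Exact subsampling is possible by other means. Poisson-minibatching (Zhang and De Sa, 2019) and TunaMH (Zhang et al., 2020) come with spectral gap comparisons. They require bounds on the log-likelihood terms or their increments, and the batch size grows with these bounds. The Zig-Zag sampler (Bierkens et al., 2019) allows exact subsampling through Poisson thinning, and Tatang Demano et al. (2025) carry it to the simplex with a mirror map and prove ergodicity. Quantitative rates for Zig-Zag assume a Poincaré inequality and conditions on the Hessian (Andrieu et al., 2021; Lu and Wang, 2022). We know of no earlier minibatch sampler with a dimension-free rate guarantee across the finite models (2.1).

## 3 The Stochastic Stick-Breaking Algorithm

First consider a single $\mathrm{Dir}(a)$ target. Let a pointer $y$ jump to the letter $j$ at rate $a_j$, and let $\omega$ move towards the corresponding vertex:

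$$
\frac{d\omega}{dt}=\delta_y-\omega. \tag{3.1}
$$

The stationary law of $\omega$ is $\mathrm{Dir}(a)$. This process is a case of the exponential zig-zag process of Bouguet and Cloez (2018), and it also arises as a model of gene expression (Herbach, 2019). Observed at its event times, it is the chain of Feigin and Tweedie (1989) associated with the stick-breaking construction of Sethuraman (1994). For two letters, McKinlay and Borovkov (2016) found the stationary density of that chain when the choice of vertex depends on the position. Their formula covers the invariance statement below in the case of one block with two letters.

### 3.1 Adapting for Latent Variables and Large Datasets

We give each block its own pointer $y_k\in\mathcal X_k$ and write $\delta_y=\sum_k\delta_{y_k}$. Letters arrive from the prior at total rate $|\alpha|$, and from each position of each latent string at rate one. A latent string is imputed afresh whenever it is needed, and is then discarded. The total event rate is the constant $\Lambda=|\alpha|+\sum_i m_i$.

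> **Algorithm 1: Stochastic stick-breaking (SSB).**
> Start from $\omega\in\Omega$ and any pointers $y$. Repeat:
>
> 1. With probability $|\alpha|/\Lambda$, draw a letter $j\sim\alpha/|\alpha|$. Otherwise choose $i$ with probability proportional to $m_i$, impute $z_i$, and let $j$ be a uniformly chosen entry of $z_i$.
> 2. Set $y_k\leftarrow j$, where $k$ is the block containing $j$.
> 3. Draw $\tau\sim\mathrm{Exp}(\Lambda)$ and set $\omega\leftarrow e^{-\tau}\omega+(1-e^{-\tau})\delta_y$.

Step 3 runs (3.1) for time $\tau$. The algorithm therefore also defines a continuous time process, whose semigroup we denote by $P_t$. In one unit of time, observation $i$ is imputed $m_i$ times on average.

Step 3 need not touch every coordinate. Between changes of $y_k$, the vector $e^t\omega_k$ changes only in coordinate $y_k$. If we store this vector and the time of the last change, any coordinate can be read or updated in $O(1)$ operations. For finite models, an iteration then costs one imputation plus $O(1)$.

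The target of the algorithm is

$$
\mu(d\omega,dy)=\pi(d\omega)\prod_{k=1}^K\omega_k(dy_k).
$$

**Theorem 3.1.** *Consider any model of the form (2.1).*

*(i) The law $\mu$ is invariant for $P_t$ and for one iteration of Algorithm 1.*

*(ii) Two runs of Algorithm 1 with arbitrary initial laws can be coupled so that, almost surely, their pointers eventually agree and $\|\omega-\tilde\omega\|_{TV}\to0$. Hence $\mu$ is the only invariant law of the algorithm, and the law of $\omega$ converges weakly to $\pi$ from every starting point.*

A block that receives many letters changes its pointer often, and so takes short steps. Each block thus adapts its steps to its own latent sample size, which is never computed.

### 3.2 Extensions

**Tempering.** For $w>0$, replace $\Lambda$ by $|\alpha|+w\sum_i m_i$ in steps 1 and 3. Theorem 3.1 then holds with $\pi\propto\prod_i\ell_i^{\,w}\,\mathrm{Dir}(\alpha)$, and we prove it in this form. SSB can be viewed as a randomized online EM algorithm (Cappé and Moulines, 2009). From that viewpoint, longer steps change the target in a known way: they temper the likelihood.

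**Parallel minibatches.** To process many observations at once, draw a window length $\tau$ independently of the state. Then draw the times and sources of all events in $[0,\tau]$. Impute each observation that occurs among them once, at the value of $\omega$ at the start of the window. Finally, run the pointers and (3.1) through the window with these strings. We call this *windowed SSB*. As $\tau\to\infty$ it becomes the Gibbs sampler.

## 4 Theoretical Analysis

We now take $w=1$. The spectral gap of the Gibbs sampler is (Liu et al., 1994)

$$
\gamma=\inf_{f\in L^2(\pi)}\frac{\mathbb E\operatorname{Var}(f(\omega)\mid z)}{\operatorname{Var}f(\omega)}.
$$

When $\mathcal X$ is finite, define

$$
\alpha_*=\min\Big\{\tfrac12,\ \min_j\alpha_j\Big\},\qquad A_*=\min_k\ \min_{z:\,\pi(z)>0}\big(\alpha+n(z)\big)(\mathcal X_k).
$$

Thus $\alpha_*$ measures the sparsity of the prior, and $A_*$ is the least total mass that a block can have in (2.2). Write $\chi^2(\nu\|\mu)=\int(d\nu/d\mu-1)^2\,d\mu$.

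**Theorem 4.1.** *Let $\mathcal X$ be finite, with at least two letters in each block. For every dataset, every initial law $\nu$ and every $t\ge0$,*

$$
\chi^2(\nu P_t\|\mu)\le2\exp\left(-\frac{\gamma\,\alpha_*\,t}{84\,(1+m/A_*)}\right)\chi^2(\nu\|\mu).
$$

In the usual case $A_*\ge m$, the rate is at least $\gamma\alpha_*/168$. Any spectral gap bound for the Gibbs sampler therefore transfers to a sampler that reads one observation at a time and stores no latent variables. The cost of accuracy $\varepsilon$ grows as $\log(1/\varepsilon)$. For a start with finite $\chi^2$, fix an allocation $z$, draw $\omega$ from (2.2) and draw $y_k\sim\omega_k$. This gives $\chi^2(\nu\|\mu)\le1/\pi(z)$.

The process is not reversible, and its Dirichlet form vanishes on every function of $\omega$ alone. The usual comparison of Dirichlet forms therefore gives nothing. We instead prove a dimension-free bound for the process with $z$ held fixed. We then show that the effect of re-imputing $z$ is controlled by the dissipation of the sampler itself. The first step also covers the windowed algorithm.

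**Corollary 4.2.** *Windowed SSB leaves $\mu$ invariant, for any law of $\tau$. In the setting of Theorem 4.1, let $\tau$ be exponential with mean $h\ge2/A_*$. Then each window multiplies $\chi^2(\cdot\|\mu)$ by at most $1-\gamma\alpha_*h/(27+\alpha_*h)$.*

The factor $\alpha_*$ is a real cost of exactness. To see this, consider $N$ binary observations with success probability $u$ and prior $\mathrm{Beta}(\alpha_*,1)$. An *exact subsampler* is an algorithm, whose state consists of $u$ and any auxiliary variables, with three properties.

- It sees the data only by requesting the values of observations drawn uniformly with replacement.
- The number of requests up to time $t$ is at most $Nt$, or is stochastically dominated by a $\mathrm{Poisson}(Nt)$ variable.
- For every dataset, $\mu=\pi\otimes q$ is stationary. Here $q$ is a conditional law for the auxiliary variables given $u$ that does not depend on the data.

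**Theorem 4.3.** *Let $N\ge2$ and $0<\alpha_*\le1/2$, and let the data consist of $N$ failures. Every exact subsampler has an initial law $\nu$ with $\chi^2(\nu\|\mu)\le3/\alpha_*$ from which its law $\nu_t$ at every time $t$ satisfies*

$$
\chi^2(\nu_t\|\mu)\ge2^{-10}e^{-4\alpha_*t}.
$$

SSB is an exact subsampler. In this example $\gamma=m=1$ and $A_*>3$, so Theorem 4.1 gives it a rate of at least $\alpha_*/112$. No exact subsampler has a rate above $4\alpha_*$. Unlike the lower bound of Zhang et al. (2020), this one is not restricted to Metropolis-Hastings algorithms.

The obstruction in Theorem 4.3 concerns extremely small values of $u$. For mixtures with bounded likelihood ratios, it does not affect estimates of the weights themselves. The next result allows any $\alpha$, including a Dirichlet process prior.

**Proposition 4.4.** *Let $K=m=1$, and suppose that $\gamma>0$ and $R=N^{-1}\sum_i(\sup c_i/\inf c_i)<\infty$. Let $f(\omega)=\int\psi\,d\omega$ with $\psi$ bounded. Then $M$ iterations $\omega^{(1)},\dots,\omega^{(M)}$ of Algorithm 1, in stationarity, satisfy*

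$$
\operatorname{Var}\Big(\frac1M\sum_{r=1}^M f(\omega^{(r)})\Big)\le\frac{72R\,(N+|\alpha|)}{\gamma M}\operatorname{Var}_\pi f.
$$

## 5 Applications

### 5.1 Latent Dirichlet Allocation

In LDA (Blei et al., 2003) the blocks are the topics $\phi_k$ and the document proportions $\theta_l$. An occurrence of word $v$ in document $l$ has likelihood $\sum_k\theta_{lk}\phi_{kv}$. A data iteration of SSB picks one occurrence and draws $k$ with probability proportional to $\theta_{lk}\phi_{kv}$. It then tosses a fair coin, and either points $\theta_l$ at $k$ or points $\phi_k$ at $v$. The cost is linear in the number of topics. The document proportions must be stored, but the topic assignments need not be.

Take symmetric priors with parameter $a$ for documents and $b$ for topics, and a vocabulary of size $V$. If $Vb\ge2$ and every document has at least two words, then $A_*\ge m=2$. The rate in Theorem 4.1 is then at least $\gamma\min\{a,b,1/2\}/168$ for every corpus, where $\gamma$ is the gap of the uncollapsed Gibbs sampler.

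### 5.2 Bayesian Nonparametric Mixture Model

Consider a Dirichlet process mixture with mixing measure $G$, concentration $|\alpha|$, base distribution $G_0$ and bounded kernel $c_i(\theta)=p(x_i\mid\theta)$. Here $K=1$, so the pointer is overwritten at each iteration. Algorithm 1 becomes

$$
G\leftarrow(1-B)\,G+B\,\delta_\theta,\qquad B\sim\mathrm{Beta}(1,|\alpha|+N).
$$

With probability $|\alpha|/(|\alpha|+N)$, the atom $\theta$ is drawn from $G_0$. Otherwise it is drawn from the law proportional to $p(x_i\mid\theta)\,G(d\theta)$, for a uniformly chosen $i$. This is a randomized form of the recursion of Newton (2002). By Theorem 3.1, the law of $G$ converges to the full posterior. No conjugacy, truncation or slice variable is needed. A finitely supported $G$ stays finitely supported, and gains at most $|\alpha|$ atoms per unit time on average.

For the multinomial mixture used by Baker et al. (2018), the atoms can also be moved exactly. Condition on the ranked weights and on all but the $r$ heaviest atoms. These $r$ atoms have independent Dirichlet priors, and each likelihood term is a polynomial in them with nonnegative coefficients. Drawing their pointers afresh and running SSB on them for a fixed time therefore also preserves the posterior.

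## 6 Discussion

For latent Dirichlet models, both errors of SGMCMC can be removed while reading one observation per iteration. In finite models the resulting sampler inherits the spectral gap of the Gibbs sampler, up to a sparsity factor that exact subsamplers cannot avoid.

The results have limits. The rate is relative to the Gibbs sampler, so SSB is no remedy for multimodality, and we do not claim a cost per independent sample that is sublinear in $N$. The method requires exact imputation of a single observation. For tempered posteriors we prove convergence without a rate, and for Dirichlet processes our only quantitative result is Proposition 4.4. Theorem 4.3 does not cover samplers that use precomputed summaries of the data, so it would be natural to try combining SSB with control variates.

## References

Andrieu, C., Durmus, A., Nüsken, N., and Roussel, J. (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.*, 31.

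Baker, J., Fearnhead, P., Fox, E. B., and Nemeth, C. (2018). Large-scale stochastic sampling from the probability simplex. *NeurIPS*. arXiv:1806.07137.

Barile, F. and Nemeth, C. (2024). Control variate-based stochastic sampling from the probability simplex. arXiv:2410.00845.

Bierkens, J., Fearnhead, P., and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 47.

Blei, D. M., Ng, A. Y., and Jordan, M. I. (2003). Latent Dirichlet allocation. *JMLR*, 3.

Bouguet, F. and Cloez, B. (2018). Fluctuations of the empirical measure of freezing Markov chains. *Electron. J. Probab.*, 23.

Cappé, O. and Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *JRSS B*, 71.

Chen, M.-F. and Wang, F.-Y. (1994). Application of coupling method to the first eigenvalue on manifold. *Sci. China Ser. A*, 37.

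Feigin, P. D. and Tweedie, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.*, 105.

Hairer, M., Mattingly, J. C., and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 149.

Herbach, U. (2019). Stochastic gene expression with a multistate promoter: breaking down exact distributions. *SIAM J. Appl. Math.*, 79.

Hsieh, Y.-P., Kavis, A., Rolland, P., and Cevher, V. (2018). Mirrored Langevin dynamics. *NeurIPS*.

Kim, S., Quattropani, M., and Sau, F. (2025). Spectral gap of the KMP and other stochastic exchange models on arbitrary graphs. Preprint.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104.

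Liu, J. S., Wong, W. H., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81.

Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 32.

McKinlay, S. and Borovkov, K. (2016). On explicit form of the stationary distributions for a class of bounded Markov chains. *J. Appl. Probab.*, 53.

Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 64.

Patterson, S. and Teh, Y. W. (2013). Stochastic gradient Riemannian Langevin dynamics on the probability simplex. *NeurIPS*.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica*, 4.

Tatang Demano, J., Dobson, P., and Zygalakis, K. (2025). Piecewise deterministic sampling for constrained distributions. arXiv:2508.05462.

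Tong, R., Chakraborty, A., and Pasupathy, R. (2026). Two-loop stochastic mirror Langevin algorithms for constrained sampling. arXiv:2610.09402.

Welling, M. and Teh, Y. W. (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.

Zhang, R., Cooper, A. F., and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*.

Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*.

## A Proofs

Let $\varphi_t(\omega,y)=(e^{-t}\omega+(1-e^{-t})\delta_y,\,y)$ and $\Phi_tf=f\circ\varphi_t$. The flow keeps $\omega$ in $\Omega$. Let $y^j$ be $y$ with the pointer of the block containing $j$ replaced by $j$, and put $\nabla_jf=f(\omega,y^j)-f(\omega,y)$. The jump part of the generator is

$$
Jf=\int\nabla_jf\;a(\omega,dj),\qquad a(\omega,\cdot)=\alpha+w\sum_i\mathbb E[n(z_i)\mid\omega].
$$

The measure $a(\omega,\cdot)$ has mass $\Lambda$, so $J$ is a bounded operator. We use the two standard Duhamel formulas, valid on bounded measurable functions:

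$$
P_t=\Phi_t+\int_0^tP_sJ\Phi_{t-s}\,ds=\Phi_t+\int_0^t\Phi_{t-s}JP_s\,ds. \tag{A.1}
$$

### A.1 Proof of Theorem 3.1(i)

We allow $N=0$. The key step is to show that, for all bounded measurable $f$,

$$
\mu(f)=\mu(\Phi_tf)+\int_0^t\mu(J\Phi_sf)\,ds. \tag{A.2}
$$

Let $\mathcal P$ be the span of the functions $\psi_0(y)\prod_{l=1}^r\int\psi_l\,d\omega$, with all $\psi_l$ bounded and measurable. It is an algebra, is preserved by $\Phi_t$, and generates the $\sigma$-field. Both sides of (A.2) are finite signed measures applied to $f$, so it suffices to treat $f\in\mathcal P$.

Let $D_k$ be the derivative in $\omega_k$ in the direction $\delta_{y_k}-\omega_k$, so that $\frac d{dt}\Phi_tf=\sum_kD_k\Phi_tf$. Let $J_k$ be the part of $J$ with $j\in\mathcal X_k$. It is then enough to prove

$$
\mu(D_kf+J_kf)=0,\qquad f\in\mathcal P. \tag{A.3}
$$

*The prior.* Let $\mu_0$ and $J_k^0$ denote $\mu$ and $J_k$ when there are no data, and put $A=\alpha(\mathcal X_k)$. By conjugacy, under $\mu_0$ we have $y_k\sim\alpha|_{\mathcal X_k}/A$ and $\omega_k\mid y_k\sim\mathrm{Dir}(\alpha|_{\mathcal X_k}+\delta_{y_k})$. Hence we may write

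$$
\omega_k=e^{-\sigma}\eta+(1-e^{-\sigma})\delta_{y_k}, \tag{A.4}
$$

where $\eta\sim\mathrm{Dir}(\alpha|_{\mathcal X_k})$, $\sigma\sim\mathrm{Exp}(A)$ and $y_k$ are independent. In these coordinates $D_k=\partial_\sigma$. Let $g$ be bounded and $C^1$ in $\sigma$, with integrable derivative. Integration by parts gives $\mathbb E\,\partial_\sigma g=A(\mathbb Eg-\mathbb Eg|_{\sigma=0})$. Since $\eta$ has the same law as $\omega_k$ and is independent of $y_k$, this says that

$$
\mu_0(D_kg+J_k^0g)=0. \tag{A.5}
$$

*The likelihood.* Let $\ell_i'(\omega;j)$ be the sum over $l$ of the integral (2.1) with its $l$th factor $\omega$ replaced by $\delta_j$. Then

$$
b_i(dj):=\mathbb E[n(z_i)(dj)\mid\omega]=\frac{\ell_i'(\omega;j)}{\ell_i(\omega)}\,\omega(dj),\qquad
\frac{D_k\ell_i}{\ell_i}=\frac{\ell_i'(\omega;y_k)}{\ell_i(\omega)}-b_i(\mathcal X_k).
$$

It follows that $\int|D_k\ell_i/\ell_i|\,\omega_k(dy_k)\le2m_i$, and that

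$$
\int f\,\frac{D_k\ell_i}{\ell_i}\,\omega_k(dy_k)=\int\omega_k(dy_k)\int_{\mathcal X_k}\nabla_jf\;b_i(dj). \tag{A.6}
$$

Apply (A.5) to $g=fW$, where $W=\prod_i\ell_i^w$. The preceding bound shows that $D_kg$ is integrable. Since $W$ does not depend on $y$, and $\mu\propto W\mu_0$, we obtain

$$
\mu\Big(D_kf+J_k^0f+wf\sum_iD_k\ell_i/\ell_i\Big)=0.
$$

By (A.6) this is (A.3), so (A.2) holds.

*Conclusion.* From (A.1) and (A.2), $\mu P_t-\mu=\int_0^t(\mu P_s-\mu)J\Phi_{t-s}\,ds$. Gronwall's inequality in total variation gives $\mu P_t=\mu$. Next let $U=\int_0^\infty\Lambda e^{-\Lambda t}\Phi_t\,dt$. Integrating (A.2) against $\Lambda e^{-\Lambda t}$ gives $\mu=\mu(I+J/\Lambda)U$, and $(I+J/\Lambda)U$ is the kernel of one iteration. ∎

### A.2 Proof of Theorem 3.1(ii)

We construct an asymptotic coupling, in the sense of Hairer et al. (2011). The *noise* of an iteration consists of $\tau$ together with either the prior letter, or the index $i$ and the chosen position in $z_i$. Give both runs the same i.i.d. noise, and couple their imputations maximally. We say that the runs *agree* at an iteration if they use the same letter. It suffices to show that almost surely they agree at all sufficiently late iterations. Indeed, every pointer is then eventually reset to a common value, after which $\omega-\tilde\omega$ decays as $e^{-t}$.

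Fix $r_0$ and put $r_1=r_0+K$. Let $\mathcal G$ be the event that iterations $r_0,\dots,r_1-1$ draw one prior letter from each block. For $r\ge r_1$, let $s_r$ be the time between the starts of iterations $r_1$ and $r$. Define

$$
H_r=\sum_qe^{-(s_r-s_{q+1})}(1-e^{-\tau_q})\,\delta_{j_q},\qquad\eta_r=\min_i\ell_i(H_r),
$$

where the sum is over the prior iterations $q\in[r_1,r)$, with letters $j_q$. These quantities depend only on the noise.

Suppose that $\mathcal G$ holds and that the runs agree at iterations $r_1,\dots,r-1$. At the start of iteration $r$, each parameter is the sum of a common measure $C\ge H_r$ and $e^{-s_r}$ times its value at $r_1$. So both $\ell_i(\omega)$ and $\ell_i(\tilde\omega)$ are at most $\ell_i(C)+Le^{-s_r}$, where $L=mK^m\max_i\sup c_i$. Both imputation laws therefore dominate $c_i\,C^{\otimes m_i}/(\ell_i(C)+Le^{-s_r})$. Consequently, given all the noise and the history before $r_0$, the probability of agreeing forever from $r_0$ is at least

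$$
p(r_0)=\mathbf 1_{\mathcal G}\prod_{\text{data iterations }r\ge r_1}\frac{\eta_r}{\eta_r+Le^{-s_r}}.
$$

We claim that $p(r_0)>0$ with positive probability. Divide the iterations from $r_1$ onwards into consecutive groups of $\sum_im_i$. Call a group *good* if it consists of prior iterations and its own contribution $H$, at the end of the group, has $\min_i\ell_i(H)\ge\varepsilon$. The groups are i.i.d. Since every $\ell_i(\alpha)>0$, a group is good with positive probability when $\varepsilon$ is small.

With positive probability, $\mathcal G$ holds and the first group is good. At every data iteration we then have $\eta_r\ge\varepsilon e^{-mu_r}$, where $u_r$ is the time since the end of the last good group. Almost surely $u_r=o(r)$, because the times between good groups are i.i.d. with finite mean. Also $s_r/r\to1/\Lambda$. Thus $e^{-s_r}/\eta_r$ is summable over the data iterations, which proves the claim.

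The sequence $p(r_0)$ is obtained by applying a fixed function to shifts of an i.i.d. sequence. It is therefore stationary and ergodic, and $\limsup p(r_0)>0$ almost surely. By Lévy's zero-one law, the conditional probability of eventual agreement converges to the indicator of that event. This indicator is at least $\limsup p(r_0)$, so it equals one. The remaining statements follow by starting one run from $\mu$. ∎

### A.3 Proof of Theorem 4.1

We work on the product of the open simplices, which has full measure and is preserved by the flow. Norms and inner products are those of $L^2(\mu)$. Define

$$
\mathcal E(f)=\int\sum_ja_j(\omega)\,(\nabla_jf)^2\,d\mu .
$$

We use three lemmas, which are proved in Appendix B. The second is needed only for the third.

**Lemma A.1.** *Let $g_t$ and $e_t$ be jointly measurable and bounded on bounded time intervals. Suppose that $g_t=\Phi_tg_0+\int_0^t\Phi_{t-s}(Jg_s+e_s)\,ds$. Then*

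$$
\|g_t\|^2=\|g_0\|^2+\int_0^t\big(2\langle g_s,e_s\rangle-\mathcal E(g_s)\big)\,ds.
$$

**Lemma A.2.** *Let $(x_1,\dots,x_d,x_0)\sim\mathrm{Dir}(a_1,\dots,a_d,1)$ with $0<a_j\le1$, and write $x_{-j}=(x_l)_{l\ne0,j}$. Then every square integrable $G$ satisfies*

$$
\operatorname{Var}G\le4\sum_{j=1}^d\mathbb E\operatorname{Var}(G\mid x_{-j}).
$$

**Lemma A.3.** *Let $T_t$ be the semigroup of one block with $d\ge2$ letters and constant rates $a_j\ge\alpha_*$. Put $A=\sum_ja_j$ and $\lambda=\alpha_*/27$. Let $\tau\sim\mathrm{Exp}(\beta)$ with $0<\beta\le A/2$. Then, with respect to the stationary law, every bounded $f$ with mean zero satisfies*

$$
\mathbb E\|T_\tau f\|^2\le\frac{\beta}{\beta+\lambda}\|f\|^2 .
$$

For a fixed allocation $z$, let $T_t^z$ be the semigroup with the constant rates $\alpha+n(z)$. This is SSB with prior $\mathrm{Dir}(\alpha+n(z))$ and no data, so (A.2) and Lemma A.1 apply to it. We mark the corresponding objects with a subscript $z$. Take $z$ and $y$ independent given $\omega$. By (2.2), $\mu_z$ is then the conditional law of $(\omega,y)$ given $z$. Write $\mathbb E_z$ for the average over the posterior of $z$. Since $a(\omega)=\mathbb E[\alpha+n(z)\mid\omega,y]$, we have $\mathbb E_z\mathcal E_z(f)=\mathcal E(f)$.

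Let $f$ be bounded with $\mu(f)=0$, and let $\tau\sim\mathrm{Exp}(\beta)$ with $\beta\le A_*/2$.

*Step 1: fixed allocations.* The measure $\mu_z$ and the semigroup $T^z_t$ are products over the blocks. Decompose $f-\mu_z(f)=\sum_kf^{(k)}$, where

$$
f^{(k)}=\mu_z(f\mid\text{blocks }1,\dots,k)-\mu_z(f\mid\text{blocks }1,\dots,k-1).
$$

The semigroup commutes with these conditional expectations, so the functions $T_t^zf^{(k)}$ are orthogonal. Each $f^{(k)}$ has mean zero in block $k$ when the other blocks are fixed. Apply Lemma A.3 in block $k$, and use that the other factors of $T_t^z$ are contractions. Summing over $k$ gives

$$
\|f\|_z^2-\mathbb E\|T_\tau^zf\|_z^2\ge\frac{\lambda}{\beta+\lambda}\operatorname{Var}(f\mid z).
$$

Put $\bar f=\mathbb E[f\mid\omega]$. As $y$ and $z$ are independent given $\omega$, and $\gamma\le1$,

$$
\mathbb E\operatorname{Var}(f\mid z)=\mathbb E\operatorname{Var}(f\mid\omega)+\mathbb E\operatorname{Var}(\bar f\mid z)\ge\gamma\|f\|^2.
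$$

Together with Lemma A.1 for $e_t=0$, this yields

$$
\mathbb E_z\int_0^\infty e^{-\beta t}\mathcal E_z(T_t^zf)\,dt=\|f\|^2-\mathbb E_z\mathbb E\|T_\tau^zf\|_z^2\ge\frac{\gamma\lambda}{\beta+\lambda}\|f\|^2. \tag{A.7}
$$

*Step 2: the effect of re-imputation.* Put $f_t=P_tf$ and $g_t^z=f_t-T_t^zf$. By (A.1),

$$
g_t^z=\int_0^t\Phi_{t-s}(J_zg_s^z+e_s^z)\,ds,\qquad e_s^z=(J-J_z)f_s.
$$

Apply Lemma A.1 under $\mu_z$ and integrate by parts in $t$. Since $g_0^z=0$,

$$
\int_0^\infty e^{-\beta t}\mathcal E_z(g_t^z)\,dt=\int_0^\infty e^{-\beta t}\big(2\langle g_t^z,e_t^z\rangle_z-\beta\|g_t^z\|_z^2\big)\,dt\le\frac1\beta\int_0^\infty e^{-\beta t}\|e_t^z\|_z^2\,dt.
$$

Let $S_i=\sum_{l=1}^{m_i}\nabla_{z_{il}}f_t$. Then $e_t^z=-\sum_i(S_i-\mathbb E[S_i\mid\omega,y])$, and the $S_i$ are independent given $(\omega,y)$. Hence

$$
\mathbb E_z\|e_t^z\|_z^2\le\sum_i\mathbb ES_i^2\le m\sum_{i,l}\mathbb E(\nabla_{z_{il}}f_t)^2\le m\,\mathcal E(f_t).
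$$

Now apply the triangle inequality to $T_t^zf=f_t-g_t^z$, in the seminorm $(\mathbb E_z\int e^{-\beta t}\mathcal E_z(\cdot)\,dt)^{1/2}$. We get

$$
\mathbb E_z\int_0^\infty e^{-\beta t}\mathcal E_z(T_t^zf)\,dt\le\big(1+\sqrt{m/\beta}\big)^2\int_0^\infty e^{-\beta t}\mathcal E(f_t)\,dt. \tag{A.8}
$$

*Step 3: exponential decay.* By Lemma A.1, the last integral equals $\|f\|^2-\mathbb E\|P_\tau f\|^2$. So (A.7) and (A.8) give

$$
\mathbb E\|P_\tau f\|^2\le(1-\delta)\|f\|^2,\qquad\delta=\frac{\gamma\lambda}{(\beta+\lambda)(1+\sqrt{m/\beta})^2}.
$$

Choose $\beta=A_*/2$. Each block has at least two letters, so $\beta\ge\alpha_*=27\lambda$. Thus $\delta\le1/28$, and

$$
\beta\delta\ge\frac{\gamma\alpha_*}{28(1+\sqrt{2m/A_*})^2}\ge\frac{\gamma\alpha_*}{84(1+m/A_*)}.
$$

Let $v(t)=\|P_tf\|^2$, which is nonincreasing, and let $u(s)=\mathbb E\,v(s+\tau)$. Applying the contraction to $P_sf$ gives $u\le(1-\delta)v$. Therefore $u'=\beta(u-v)\le-\beta\delta u$, and

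$$
(1-e^{-1})\,v(s+1/\beta)\le u(s)\le e^{-\beta\delta s}v(0).
$$

Since $e^\delta/(1-e^{-1})<2$, we obtain $v(t)\le2e^{-\beta\delta t}v(0)$ for $t\ge1/\beta$. For $t<1/\beta$ the same bound follows from $v(t)\le v(0)$.

By density, the bound extends to all mean zero $f\in L^2(\mu)$. The adjoint of $P_t$ has the same norm on this subspace. Applying the adjoint to $d\nu/d\mu-1$ proves the theorem. ∎

### A.4 Proof of Corollary 4.2

Imputing the observations that do not occur in the window would not change the output. So one window has the same law as drawing all of $z$ given $\omega$ and then running $T_\tau^z$. This preserves each $\mu_z$, and hence $\mu$. Let $Q$ be the kernel of a window. Jensen's inequality gives $\|Qf\|^2\le\mathbb E_z\mathbb E\|T_\tau^zf\|_z^2$. Now use (A.7) with $\beta=1/h$, and pass to the adjoint. ∎

### A.5 Proof of Theorem 4.3

Write $a=\alpha_*$. We compare the dataset with no successes to a dataset with exactly one. The posteriors are $\pi_0=\mathrm{Beta}(a,N+1)$ and $\pi_1=\mathrm{Beta}(a+1,N)$, and

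$$
\frac{d\pi_1}{d\pi_0}=\frac Na\cdot\frac u{1-u}.
$$

Take $\nu=\pi_1\otimes q$, while $\mu=\pi_0\otimes q$. Then $\chi^2(\nu\|\mu)=\frac{N(a+1)}{a(N-1)}-1\le3/a$.

Fix $t$. Put $x=(ae^{-2t}/32)^2$ and $B=\{u\le x/N\}$. The density ratio gives $\pi_1(B)\le(2x/a)\,\pi_0(B)$. Also

$$
\pi_0(B)\ge\frac{\Gamma(N+1+a)}{\Gamma(1+a)\Gamma(N+1)}\Big(\frac xN\Big)^a\Big(1-\frac1N\Big)^N\ge\frac{x^a}4.
$$

Here we used $\Gamma(1+a)\le1$, and $\Gamma(N+1+a)\ge N^a\Gamma(N+1)$, which follows from log-convexity.

Let $\mathbb P_0$ be the law of the run from $\nu$ on the dataset with no successes, and let $Z$ be its number of requests up to time $t$. On the other dataset, each request returns a failure with probability $1-1/N$. The law of that run up to time $t$, restricted to the event that it sees only failures, is therefore $(1-1/N)^Z\,\mathbb P_0$. That run is stationary, so

$$
\mathbb E_0\big[(1-1/N)^Z;\ u_t\in B\big]\le\pi_1(B).
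$$

Either assumption on $Z$ gives $\mathbb E_0(1-1/N)^{-Z}\le e^{2t}$. By the Cauchy-Schwarz inequality, $\mathbb P_0(u_t\in B)^2\le e^{2t}\pi_1(B)$. Hence

$$
\left(\frac{\mathbb P_0(u_t\in B)}{\pi_0(B)}\right)^2\le\frac{8e^{2t}x^{1-a}}a\le\frac{8e^{2t}\sqrt x}a=\frac14.
$$

Finally, since $(a/32)^{2a}\ge1/64$ for $0<a\le1/2$,

$$
\chi^2(\nu_t\|\mu)\ge\frac{(\pi_0(B)-\mathbb P_0(u_t\in B))^2}{\pi_0(B)}\ge\frac{x^a}{16}\ge2^{-10}e^{-4at}.\qquad∎
$$

### A.6 Proof of Proposition 4.4

Since $K=1$, the parameter $\omega$ is a Markov chain by itself. Let $Q$ be its kernel and $(\omega,\omega')$ a stationary transition. For bounded $g$, put

$$
D(g)=\langle g,(I-Q)g\rangle=\tfrac12\,\mathbb E\,(g(\omega')-g(\omega))^2.
$$

For a finite measure $a$, let $H(a)=\int g\,d\mathrm{Dir}(a)$ and $\Delta_j(a)=H(a+\delta_j)-H(a)$. From now on $a=\alpha+n(z)$ and $p=a/\Lambda$.

A transition can be generated by drawing $z$ given $\omega$, and then $j\sim p$. Given $(z,j)$, we have $\omega\sim\mathrm{Dir}(a)$ and $\omega'\sim\mathrm{Dir}(a+\delta_j)$. Jensen's inequality gives

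$$
\mathbb E\int\Delta_j(a)^2\,p(dj)\le2D(g). \tag{A.9}
$$

By conjugacy, $\operatorname{Cov}(f,g\mid z)=\int(\psi(j)-p(\psi))\Delta_j(a)\,p(dj)$ and $\operatorname{Var}_p\psi=(\Lambda+1)\operatorname{Var}(f\mid z)$. Thus

$$
|\mathbb E\operatorname{Cov}(f,g\mid z)|^2\le2(\Lambda+1)\,D(g)\;\mathbb E\operatorname{Var}(f\mid z). \tag{A.10}
$$

Next let $z_i'$ be an independent copy of $z_i$ given $\omega$, and let $a'=a-\delta_{z_i}+\delta_{z_i'}$. Then $H(a)-H(a')=\Delta_{z_i}(a')-\Delta_{z_i'}(a)$, and the two terms have the same law. Given $z$, the law of $z_i'$ is at most $(\sup c_i/\inf c_i)\,p$. The number $1-\gamma$ is the squared maximal correlation of $\omega$ and $z$, which is symmetric in the two variables. The Efron-Stein inequality and (A.9) therefore give

$$
\gamma\operatorname{Var}H(a)\le\mathbb E\operatorname{Var}(H(a)\mid\omega)\le2\sum_i\mathbb E\,\Delta_{z_i'}(a)^2\le4RN\,D(g). \tag{A.11}
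$$

Note that $H(a)=\mathbb E[g\mid z]$. The law of total covariance, (A.10), (A.11) and the Cauchy-Schwarz inequality yield

$$
\operatorname{Cov}(f,g)^2\le C\,D(g),\qquad C=8R\Lambda\gamma^{-1}\operatorname{Var}_\pi f.
$$

We finish with the resolvent argument of Kipnis and Varadhan (1986). Center $f$, and let $g$ be the bounded solution of $(M^{-1}+I-Q)g=f$. Then $M^{-1}\|g\|^2+D(g)=\langle f,g\rangle\le\sqrt{CD(g)}$. Hence $D(g)\le C$ and $\|g\|^2\le MC/4$. Write

$$
\sum_{r=1}^Mf(\omega^{(r)})=\frac1M\sum_{r=1}^Mg(\omega^{(r)})+g(\omega^{(1)})-g(\omega^{(M+1)})+\sum_{r=1}^M\big(g(\omega^{(r+1)})-Qg(\omega^{(r)})\big).
$$

The last sum is a martingale whose increments have variance at most $2D(g)$. So the left side has $L^2$ norm at most $3\|g\|+\sqrt{2MC}\le3\sqrt{MC}$. The variance of the average is therefore at most $9C/M$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma A.1

Put $h_s=Jg_s+e_s$. For a fixed state $X$ and time $t$, the function $s\mapsto g_s(\varphi_{t-s}X)$ is absolutely continuous, with derivative $h_s(\varphi_{t-s}X)$. The chain rule gives

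$$
g_t^2=\Phi_t(g_0^2)+\int_0^t\Phi_{t-s}(2g_sh_s)\,ds.
$$

Integrate against $\mu$ and apply (A.2) to each term. By Fubini's theorem and the same identity at earlier times, the terms containing $J$ combine to give

$$
\mu(g_t^2)=\mu(g_0^2)+\int_0^t\mu\big(2g_sh_s-J(g_s^2)\big)\,ds.
$$

The lemma follows because $2gJg-J(g^2)=-\sum_ja_j(\nabla_jg)^2$. ∎

### B.2 Proof of Lemma A.2

This is a spectral gap bound for an energy exchange model on a star graph; see Kim et al. (2025) for general graphs. We give a direct proof by the coupling method (Chen and Wang, 1994).

Let $\mathcal L=\sum_j(\mathbb E[\,\cdot\mid x_{-j}]-I)$, a bounded self-adjoint operator. For each $j$, at rate one, its process replaces $(x_j,x_0)$ by $(x_j+x_0)(U,1-U)$ with $U\sim\mathrm{Beta}(a_j,1)$. Couple two copies using the same clocks and the same variables $U$. Let $\xi$ be their difference, so that $\sum_{j\ge1}\xi_j=-\xi_0$. Define

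$$
V=\xi_0^2+\sum_{j\ge1}\kappa_j\xi_j^2,\qquad\kappa_j=\frac{a_j+3}{a_j+1}\ge2.
$$

The weights are chosen so that

$$
\kappa_j\,\mathbb EU^2+\mathbb E(1-U)^2=\frac{a_j(a_j+3)+2}{(a_j+1)(a_j+2)}=1.
$$

The drift of $V$ is therefore

$$
\sum_{j\ge1}\big[(\xi_j+\xi_0)^2-\kappa_j\xi_j^2-\xi_0^2\big]=-\sum_{j\ge1}(\kappa_j-1)\xi_j^2-2\xi_0^2\le-V/2.
$$

For Lipschitz $G$, it follows that $\operatorname{Var}(e^{t\mathcal L}G)\le C_Ge^{-t/2}$ for all $t$. So the spectral measure of $-\mathcal L$ at $G-\mathbb EG$ is supported on $[1/4,\infty)$. This gives $\langle G,-\mathcal LG\rangle\ge\frac14\operatorname{Var}G$, which is the claim for Lipschitz $G$. Such functions are dense in $L^2$. ∎

### B.3 Proof of Lemma A.3

Split each letter with $a_j>1$ into $\lceil a_j\rceil$ letters of equal rate, which then lies in $(1/2,1]$. The refined process and its stationary law project onto the original ones. We may therefore assume that $\alpha_*\le a_j\le1$ for all $j$.

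Let $p=a/A$. By (A.4), the stationary law is that of $X=\varphi_\sigma(\eta,Y)$, where $\eta\sim\mathrm{Dir}(a)$, $\sigma\sim\mathrm{Exp}(A)$ and $Y\sim p$ are independent. Put $x=e^{-\sigma}\eta$ and $x_0=1-e^{-\sigma}$. Then $(x,x_0)\sim\mathrm{Dir}(a,1)$ is independent of $Y$, and $X=(x+x_0\delta_Y,Y)$. Define

$$
G(x)=\mathbb E[f(X)\mid x],\qquad\mathcal R=\mathbb E\,(f(X)-G(x))^2=\|f\|^2-\operatorname{Var}G.
$$

Thus $\mathcal R$ is the variance due to the letter of the most recent stick. We bound it from both sides.

*Lower bound.* The vector $x+x_0\delta_j$ is a function of $x_{-j}$. Hence, by Lemma A.2,

$$
\mathcal R=\sum_jp_j\,\mathbb E\big(G(x)-f(x+x_0\delta_j,j)\big)^2\ge\frac{\alpha_*}A\sum_j\mathbb E\operatorname{Var}(G\mid x_{-j})\ge\frac{\alpha_*}{4A}\big(\|f\|^2-\mathcal R\big).
$$

Since $A\ge2\alpha_*$, this gives

$$
\mathcal R\ge\frac{2\alpha_*}{9A}\|f\|^2. \tag{B.1}
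$$

*Upper bound.* Let $f_u=T_uf$ and $\Pi f_u(\omega)=\sum_jp_jf_u(\omega,j)$. Put $r_u=f_u-\Pi f_u$, so that $Jf_u=-Ar_u$. Define

$$
b(u)^2=\mathbb E\,r_u(X)^2,\qquad c(u)^2=\mathbb E\,r_u(\eta,Y)^2 .
$$

Expanding the square in the definition of $\mathcal E$ gives $\mathcal E(f_u)=A\,(b(u)^2+c(u)^2)$. Now evaluate the second form of (A.1) at time $\sigma$ and state $(\eta,Y)$. After rearranging,

$$
f(X)-\Pi f_\sigma(\eta)=r_\sigma(\eta,Y)+A\int_0^\infty\mathbf 1\{\sigma>u\}\,r_u\big(\varphi_{\sigma-u}(\eta,Y)\big)\,du.
$$

Since $\Pi f_\sigma(\eta)$ is a function of $x$, the left side has second moment at least $\mathcal R$. Given $\sigma>u$, the variable $\sigma-u$ is again $\mathrm{Exp}(A)$, so $\varphi_{\sigma-u}(\eta,Y)$ has the stationary law. The integrand therefore has $L^2$ norm $e^{-Au/2}b(u)$. By the Minkowski and Cauchy-Schwarz inequalities,

$$
\begin{aligned}
\sqrt{\mathcal R}&\le\Big(\int_0^\infty Ae^{-Au}c^2\,du\Big)^{1/2}+A\int_0^\infty e^{-Au/2}b\,du\\
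&\le\Big(\int_0^\infty e^{-Au/2}Ac^2\,du\Big)^{1/2}+\Big(2\int_0^\infty e^{-Au/2}Ab^2\,du\Big)^{1/2}.
\end{aligned}
$$

Let $\beta_0=A/2$ and $\tau_0\sim\mathrm{Exp}(\beta_0)$. One more application of Cauchy-Schwarz, followed by Lemma A.1, gives

$$
\mathcal R\le3\int_0^\infty e^{-\beta_0u}\mathcal E(f_u)\,du=3\big(\|f\|^2-\mathbb E\|T_{\tau_0}f\|^2\big). \tag{B.2}
$$

*Conclusion.* From (B.1) and (B.2),

$$
\mathbb E\|T_{\tau_0}f\|^2\le\Big(1-\frac\lambda{\beta_0}\Big)\|f\|^2\le\mathbb E\big[e^{-\lambda\tau_0}\big]\,\|f\|^2.
$$

For $\beta\le\beta_0$, the variable $\tau\sim\mathrm{Exp}(\beta)$ is the sum of an independent geometric number of independent copies of $\tau_0$. Iterating the last bound gives

$$
\mathbb E\|T_\tau f\|^2\le\mathbb E\big[e^{-\lambda\tau}\big]\,\|f\|^2=\frac\beta{\beta+\lambda}\|f\|^2.\qquad∎
$$
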